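# How Many Parents Does Coordinated Perturbation Need? Worst-Case Leakage with Binary Attributes, Equal Budgets and a Public Order

Claude

*Autonomous unpublished manuscript*

## Abstract

When correlated attributes are collected under Local Differential Privacy (LDP), the report of one attribute also discloses information about the others. The CoP mechanism of Jayawardana, Ding and Thilakarathna reduces this correlation-induced information leakage (CIL) by letting each perturbation depend on the report of one parent attribute. Its authors leave the use of several parents open.

In this paper, we quantify what additional parents can achieve. We consider $n$ balanced binary attributes, binary reports, a public perturbation order, and a budget of $\varepsilon/n$ per attribute, with $\varepsilon$ bounded. The average error must be no worse than that of independent randomized response. On a worst-case prior, the least total CIL is $\Theta(\varepsilon^2)$ with one parent, the same order as without coordination. It is $\Theta(\varepsilon^2/\sqrt{n\log n})$ with two parents, and with any larger fixed number. With unlimited parents it is of order $\varepsilon^2n^{-3/4}$, up to a factor $(\log n)^{1/4}$. The mechanisms that attain these bounds guarantee accuracy on average over the attributes.

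**Keywords:** Local differential privacy, Coordinated perturbation, Dependency graphs, Lower bounds

## 1 Introduction

A service that collects a multidimensional record under LDP receives one randomized report per attribute. Each report is meant to say something about its own attribute. Jayawardana, Ding and Thilakarathna [1] call this direct information leakage (DIL). They call whatever the remaining reports add **correlation-induced information leakage** (CIL), and argue that data minimization requires keeping it small.

Their mechanism, CoP, perturbs the attributes in sequence. Each attribute is handled by an atomic mechanism that sees the attribute and the perturbed output of one parent. In their experiments, this lowers CIL at a given mean squared error (MSE). They suggest that several parents could control CIL more tightly, at a higher computational cost [1, Section 6]. They do not quantify the possible gain or the leakage that must remain.

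We address both questions for balanced binary attributes with binary reports, equal per-attribute budgets whose sum $\varepsilon$ is bounded, and a public order. We optimize over all dependency graphs and all atomic mechanisms. Table 1 gives the results.

**Table 1: Least Total CIL on a worst-case prior in this setting, at the MSE of independent randomized response. Constant factors are omitted.**

| Parents per attribute | Lower bound | Upper bound |
|---|---|---|
| 0 or 1 | $\varepsilon^2$ | $\varepsilon^2$ |
| Any fixed $p\ge2$ | $\varepsilon^2/\sqrt{n\log n}$ | $\varepsilon^2/\sqrt{n\log n}$ |
| Unlimited | $\varepsilon^2n^{-3/4}(\log n)^{-1/4}$ | $\varepsilon^2n^{-3/4}$ |

A difference between one and two predecessors is known in the sequential learning of a single hidden bit, where two predecessors already permit learning [8]. Here there are $n$ correlated targets, and every intermediate message is disclosed. Two parents then recover only part of the possible gain.

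Section 3 expresses leakage and accuracy through one martingale. Section 4 uses this to design mechanisms, and Section 5 constructs priors that limit every mechanism in the model.

Our **contributions**, all in the setting above, are as follows.

1. We show that single-parent coordination improves worst-case Total CIL by at most a constant factor.
2. We give a two-parent mechanism that improves it by a factor of order $\sqrt{n\log n}$. We prove that this is optimal for every fixed number of parents, including the logarithm.
3. We show that unlimited parents give a further polynomial improvement, and determine it up to a factor $(\log n)^{1/4}$.

## 2 Preliminaries and Problem Statement

Sections 2.1–2.3 define the mechanisms, the metrics and the adversary. Section 2.4 states the problem and the main theorem.

### 2.1 Coordinated Perturbation Under LDP

A record $X\in\{\pm1\}^n$ is drawn from a known prior. The prior is *balanced*, meaning that $\mathbb EX_k=0$ for every $k$. We write

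$$\Gamma=\mathbb E[XX^T],\qquad K_j=\sum_k\Gamma_{kj}^2\ge1 .$$

The report is $Y\in\{\pm1\}^n$.

**Definition 2.1 ($p$-parent policy).** *A $p$-parent policy specifies an order of the attributes. For each $k$, it specifies a set $\mathrm{pa}(k)$ of at most $p$ earlier attributes and an atomic mechanism (AM) $Q_k$ satisfying*

$$Q_k(y\mid x,z)\le e^{\varepsilon/n}\,Q_k(y\mid -x,z)\qquad\text{for all }x,y\in\{\pm1\},\ z\in\{\pm1\}^{\mathrm{pa}(k)} .$$

*The reports are drawn in order, with fresh randomness, as $Y_k\sim Q_k(\cdot\mid X_k,Y_{\mathrm{pa}(k)})$.*

Multiplying the $n$ inequalities shows that a policy is $\varepsilon$-LDP [2] for the whole record.

This is the architecture of [1, Section 4.1], with one common per-attribute budget as in [1, Appendix F]. Our $\varepsilon$ is the sum of these budgets. We omit the distribution-calibration constraint of [1], which serves there as a proxy for CIL. Our lower bounds therefore hold with or without it.

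### 2.2 Measuring Leakage and Utility

Following [1], let

$$\mathrm{CIL}_k=I(X_k;Y_{-k}\mid Y_k),\qquad \text{Total CIL}=\sum_k\mathrm{CIL}_k .$$

Logarithms are natural. For categorical attributes, the MSE of [1] is the average probability of a wrong report. We use the equivalent quantity

$$\mathrm{Acc}=1-2\,\mathrm{MSE}=\frac1n\sum_k\mathbb E[X_kY_k].$$

The split-budget baseline (SPL) applies randomized response independently to each attribute. Its accuracy is

$$\theta=\tanh\frac{\varepsilon}{2n}.$$

### 2.3 Threat Model

The adversary knows the prior and the policy, and observes $Y$. A *$p$-parent mechanism* may draw a $p$-parent policy at random, independently of $X$, but the draw is public. Leakage is measured conditionally on the draw. Hence Total CIL and Acc are averages over the policy. This covers a random order that is announced, but not one that is kept secret.

### 2.4 Problem Statement

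Fix $\varepsilon_0>0$ and a utility fraction $u\in(0,1]$. Throughout, $0<\varepsilon\le\varepsilon_0$. The symbols $c,C$ denote positive constants that depend only on $(u,\varepsilon_0)$ and may change from line to line. We assume that $n$ exceeds such a constant. Define

$$\Lambda_p=\frac1{n\theta^2}\ \sup_{\text{balanced priors}}\ \ \inf_{\substack{p\text{-parent mechanisms}\\ \mathrm{Acc}\ \ge\ u\theta}}\ \text{Total CIL}.$$

The mechanism may depend on the entire prior. Clearly $\Lambda_p$ is nonincreasing in $p$.

**Theorem 2.2.** *Under these assumptions:*

1. $cn\le\Lambda_1\le\Lambda_0\le Cn$.
2. *For every $p\ge2$,* $\ c\sqrt{n/(2^p\log n)}\le\Lambda_p\le C\sqrt{n/\log n}$.
3. $c\,(n/\log n)^{1/4}\le\Lambda_{n-1}\le Cn^{1/4}$.

The upper bounds are (4) and Theorems 4.1 and 4.2. The lower bounds are Theorems 5.1–5.3. Since $n\theta^2$ is of order $\varepsilon^2/n$, the case $u=1$ gives Table 1. Giving up a constant fraction of the accuracy changes none of the rates.

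## 3 Analyzing the Leakage of a Policy

Fix a policy, and write each AM as

$$Q_k(y\mid x,z)=q_k(y\mid z)\,\bigl(1+x\,a_k(y,z)\bigr).$$

Here $q_k$ is the average of $Q_k$ over $x=\pm1$, and we set $a_k=0$ where $q_k=0$. The privacy constraint is equivalent to $|a_k|\le\theta$.

Let $\mathbb E_0$ denote expectation under the *reference law* $\prod_kq_k$ on reports. This law does not depend on the prior. For random variables, $\|\cdot\|$ and $\|\cdot\|_1$ denote its $L^2$ and $L^1$ norms.

Since $\sum_yq_k(y\mid z)a_k(y,z)=0$, the variables $a_k=a_k(Y_k,Y_{\mathrm{pa}(k)})$ are martingale differences in the perturbation order. In particular, they are orthogonal. Define

$$s_j=\|a_j\|^2\le\theta^2,\qquad S=\sum_js_j,\qquad U_k=\sum_j\Gamma_{kj}a_j,\qquad v_k=\min_h\|U_k-h(Y_k)\|^2 .$$

The variable $U_k$ approximates the adversary's posterior mean of $X_k$. The number $v_k$ measures the part of it that $Y_k$ fails to express.

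**Theorem 3.1.** *There is a constant $A\ge1$, depending only on $\varepsilon_0$, such that for every balanced prior, every policy and every $k$,*

$$\bigl|\mathbb E[X_kY_k]-\mathbb E_0[Y_kU_k]\bigr|\le A\sqrt{S/n},\tag{1}$$

$$\mathrm{CIL}_k\ge c\,v_k-C\theta^2,\tag{2}$$

$$\text{Total CIL}\le\sum_iI(X_i;Y)\le C\sum_jK_js_j .\tag{3}$$

Appendix A.1 contains the proof. For SPL, (3) gives

$$\text{Total CIL}\le C\theta^2\|\Gamma\|_F^2\le Cn^2\theta^2 .\tag{4}$$

A report can be accurate because it reads its own attribute, or because it borrows information from earlier reports. We measure the second effect by

$$b_{kj}=\mathbb E_0[Y_ka_j],\qquad \chi=\frac1n\sum_k\Bigl|\sum_{j\ne k}\Gamma_{kj}b_{kj}\Bigr| .$$

Bessel's inequality gives $\sum_{j:s_j>0}b_{kj}^2/s_j\le1$. Therefore

$$|b_{kk}|\le\sqrt{s_k},\qquad \sum_jb_{kj}^2\le\theta^2 .\tag{5}$$

If little accuracy can be borrowed, a constant fraction of the budget must be spent. The resulting disclosure is then mostly CIL.

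**Theorem 3.2.** *Suppose that a balanced prior has $K/2\le K_j\le2K$ for all $j$, and that every $p$-parent policy has $\chi\le u\theta/2$ on this prior. Then every $p$-parent mechanism with $\mathrm{Acc}\ge u\theta$ has*

$$\text{Total CIL}\ge(cK-C)\,n\theta^2 .$$

Appendix A.2 contains the proof.

## 4 Designing Mechanisms with Several Parents

Both of our policies begin with a set $J$ of *sources*. Each source applies randomized response with $\mathbb E[Y_j\mid X]=t\theta X_j$, for a common $t\in(0,1]$. Every other AM ignores its own attribute and only processes earlier reports. If this processing gains accuracy, we can lower $t$, which lowers the leakage bound quadratically.

For such a policy, $a_j=t\theta Y_j$ on $J$ and $a_j=0$ elsewhere. Under the reference law, $Y_J$ is a vector $\xi$ of independent uniform signs. Let $\Gamma_{kJ}$ be row $k$ of $\Gamma$ restricted to $J$. For $k\notin J$, let $\varphi_k(Y_J)=\mathbb E[Y_k\mid Y_J]$. Theorem 3.1 gives

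$$\Bigl|\frac{\mathbb E[X_kY_k]}{t\theta}-\mathbb E\bigl[\varphi_k(\xi)\langle\Gamma_{kJ},\xi\rangle\bigr]\Bigr|\le A,\qquad \text{Total CIL}\le Ct^2\theta^2\sum_{j\in J}K_j .\tag{6}$$

### 4.1 Unlimited Parents

We scan the attributes and make one a source if it is only weakly correlated with the sources chosen so far. Each remaining attribute $k$ reports the weighted majority $\operatorname{sign}\langle\Gamma_{kJ},Y_J\rangle$.

**Theorem 4.1.** *Every balanced prior admits an $(n-1)$-parent policy with $\mathrm{Acc}\ge\theta$ and $\text{Total CIL}\le Cn^{1/4}\cdot n\theta^2$.*

Appendix A.3 contains the proof.

### 4.2 Two Parents

With two parents, we cannot afford a separate weighted majority for each attribute. We proceed in two stages.

**Stage 1 (Compressing the prior).** We replace $\Gamma$ by the empirical second-moment matrix of $O(\log n)$ suitably chosen records. This matrix has at most $n^{1/4}$ distinct rows.

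**Stage 2 (Computing with reports).** A constant fraction of the attributes act as two-input Boolean gates. They compute one randomized vote for each distinct row. Another constant fraction copy these votes.

**Theorem 4.2.** *Every balanced prior admits a two-parent policy with $\mathrm{Acc}\ge\theta$ and $\text{Total CIL}\le C\sqrt{n/\log n}\cdot n\theta^2$.*

Appendix A.4 contains the proof.

## 5 Limits of Coordination

All our hard priors are latent-class models. Let $W\in[-1,1]^{n\times d}$ have rows $W_k$. Draw a uniform class $i\in[d]$ and a uniform sign $\zeta$. Then draw the $X_k$ independently with means $\zeta W_{ki}$. This prior, denoted $P_W$, is balanced and satisfies

$$\Gamma_{kj}=\langle W_k,W_j\rangle/d\qquad(k\ne j).$$

### 5.1 One Parent

Take $d=1$, with all pairs of attributes equally correlated. An AM that responds to its own attribute must forget a corresponding share of its parent's report. Hence evidence cannot accumulate along a path.

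**Theorem 5.1.** $\Lambda_1\ge cn$.

Appendix A.5 contains the proof.

### 5.2 A Bounded Number of Parents

A policy with a fixed number of parents can be described, to sufficient precision, with $O(n\log n)$ bits. We show that this is too few to exploit a random sign matrix $W$ with $d$ a large multiple of $\sqrt{n\log n}$.

**Theorem 5.2.** *For every $p\ge2$, $\ \Lambda_p\ge c\sqrt{n/(2^p\log n)}$.*

Appendix A.6 contains the proof.

### 5.3 Any Number of Parents

Here the prior has a small set of *hubs*, which depend strongly on the latent variables. All other attributes depend on them weakly. Any way of reaching the required accuracy discloses a great deal about the hubs. We arrange the hubs in linearly dependent groups of four, so that their binary reports cannot express all of this disclosure as DIL.

**Theorem 5.3.** $\Lambda_{n-1}\ge c\,(n/\log n)^{1/4}$.

Appendix A.7 contains the proof.

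## 6 Discussion and Future Work

**Scope of the lower bounds.** The bounds concern Definition 2.1 and do not apply to all $\varepsilon$-LDP mechanisms. They persist if individual budgets may exceed $\varepsilon/n$ by a constant factor, since this only changes $u$ and $\varepsilon_0$.

Some cap is needed. One can spend all of $\varepsilon$ on one attribute and copy its report, with suitable signs, to the others. This has zero CIL and $\mathrm{Acc}\ge\tanh(\varepsilon/2)/n$, although most reports may be useless.

The traversal in [1, Algorithm 5] is random, unannounced and dependent on earlier outputs. Our bounds do not cover such traversals.

**Scope of the constructions.** Like the MSE metric of [1], our guarantee is an average over attributes. In Theorem 4.2, the attributes used as gates may have no individual utility. Neither construction is designed to preserve the distribution of the record.

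**Future directions.** A gap of $(\log n)^{1/4}$ remains for unlimited parents. The rate when $p$ grows with $n$ is also open, as are larger alphabets and total budgets that grow with $n$.

## 7 Related Work

The closest work falls into two groups: (i) LDP for correlated attributes, and (ii) information aggregation with few predecessors.

### 7.1 LDP for Correlated Attributes

The metrics and the architecture come from [1]. That paper bounds $I(X_k;Y_{-k})$ from below and evaluates CIL experimentally. Jayawardana et al. [3, 4] quantify how dependence affects the LDP guarantee of an attribute, which is a likelihood-ratio notion of leakage. Corr-RR [5] gives the full budget to one random attribute and generates the other reports from its output. It targets frequency estimation and lies outside the equal-budget model.

### 7.2 Aggregation with Few Predecessors

**Finite-memory learning.** This subject goes back to Cover [6] and to Hellman and Cover [7]. Drakopoulos, Ozdaglar and Tsitsiklis [8] study binary decisions based on signals with bounded likelihood ratios. They show that a hidden bit cannot be learned in probability when each agent sees its immediate predecessor, but can be when each sees the last two. The contraction argument for Theorem 5.1 is a quantitative, weak-signal form of that one-predecessor obstruction.

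**Networked prediction.** Kearns, Roth and Ryu [9] study agents that pass predictions of one target along a directed acyclic graph. Bateni et al. [10] show that two parents per agent suffice for exact aggregation of linear predictions. Their messages are real numbers, and their designer may add agents.

**Techniques.** Theorem 5.2 adapts Shannon's circuit-counting argument [11]. Sharing computation among equal sign patterns, as in Theorem 4.2, is the "Four Russians" idea [12]. Expanding the likelihood at small budgets and deducing first moments from fourth moments are standard methods.

**Summary and Gap.** These aggregation results concern one target and attach no cost to what the messages jointly disclose. To our knowledge, no earlier work gives worst-case rates for CIL as a function of the number of parents.

## 8 Conclusion

We studied coordinated perturbation of balanced binary attributes with equal budgets, a bounded total budget and a public order. At the average accuracy of SPL, one parent leaves worst-case Total CIL unchanged up to constants. A second parent lowers it by a factor of order $\sqrt{n\log n}$, and no fixed number of parents does better. Unlimited parents lower it by a factor of order $n^{3/4}$, up to $(\log n)^{1/4}$.

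## A Proofs of Theorems

We write $|\cdot|$ for the Euclidean norm and $\langle B,B'\rangle=\operatorname{tr}(B^TB')$ for matrices. Besides Hoeffding's inequality, we use two published facts. Their constants are absolute.

**(F1)** (From [13, Theorem 4.6.1].) Let $Z$ be an $m\times d$ matrix of independent uniform signs, with $d\le cm$. Then $\frac m2I\preceq Z^TZ\preceq2mI$ with probability at least $1-2e^{-cm}$.

**(F2)** (Hanson–Wright inequality [13, Theorem 6.2.1].) For a vector $\xi$ of independent uniform signs, a real square matrix $B$ and $x>0$,

$$\Pr\bigl[|\xi^TB\xi-\operatorname{tr}B|>x\bigr]\le2\exp\bigl(-c\min\{x^2/\|B\|_F^2,\ x/\|B\|_{op}\}\bigr).$$

### A.1 Proof of Theorem 3.1

Number the attributes in perturbation order, and put $L_j(x)=\prod_{i\le j}(1+x_ia_i)$. Then $L_n(x)$ is the density of $Y$ given $X=x$ with respect to the reference law. Since $(1+\theta)/(1-\theta)=e^{\varepsilon/n}$, we have $e^{-\varepsilon}\le L_j\le e^\varepsilon$.

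The terms of $L_j-1=\sum_{i\le j}x_ia_iL_{i-1}$ are orthogonal, so $\|L_j-1\|^2\le e^{2\varepsilon}S$. The terms of

$$R(x):=L_n(x)-1-\sum_jx_ja_j=\sum_jx_ja_j\,(L_{j-1}(x)-1)$$

are also orthogonal. Using $n\theta\le\varepsilon/2$, we obtain

$$\|R(x)\|^2\le n\theta^2e^{2\varepsilon}S\le A^2S/n,\qquad A:=\max\{1,\varepsilon_0e^{\varepsilon_0}/2\}.$$

Let $\mathbb E_X$ average over the prior with the report held fixed. Because the prior is balanced,

$$D:=\mathbb E_XL_n(X)=1+\mathbb E_XR(X),\qquad N_k:=\mathbb E_X[X_kL_n(X)]=U_k+\mathbb E_X[X_kR(X)].$$

Thus $\|D-1\|$ and $\|N_k-U_k\|$ are at most $A\sqrt{S/n}$. Since $\mathbb E[X_kY_k]=\mathbb E_0[Y_kN_k]$, this proves (1).

The actual law of $Y$ has density $D\in[e^{-\varepsilon},e^\varepsilon]$. The posterior mean is $m_k=\mathbb E[X_k\mid Y]=N_k/D$. We have $|U_k|\le n\theta\le\varepsilon_0/2$ and

$$m_k-U_k=\frac{N_k-U_k+U_k(1-D)}{D}.$$

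Hence $\|m_k-U_k\|^2\le CS/n\le C\theta^2$.

Let $h(Y_k)=\mathbb E[X_k\mid Y_k]$. Pinsker's inequality gives

$$\mathrm{CIL}_k\ge\tfrac12\,\mathbb E\bigl(m_k-h(Y_k)\bigr)^2\ge\tfrac12e^{-\varepsilon}\bigl(\tfrac12v_k-\|m_k-U_k\|^2\bigr),$$

which proves (2).

Finally, relative entropy is at most the $\chi^2$-divergence, so

$$\mathrm{CIL}_k\le I(X_k;Y)\le\mathbb Em_k^2\le C(\|U_k\|^2+S/n).$$

Sum over $k$ and use $\sum_k\|U_k\|^2=\sum_jK_js_j\ge S$. This proves (3). □

### A.2 Proof of Theorem 3.2

We begin with a standard moment estimate.

**Lemma A.1.** *Let $a_1,\dots,a_n$ be martingale differences with $|a_j|\le\theta$, and let $F=\sum_jw_ja_j$ with $w\ne0$. Then $\|F\|_1\ge\|F\|^3/(\sqrt3\,\theta^2|w|^2)$. In particular, $\mathbb E|\langle w,\xi\rangle|\ge|w|/\sqrt3$ for independent uniform signs $\xi$.*

*Proof.* Among mean-zero variables in $[-\theta,\theta]$, the uniform variable on $\{\pm\theta\}$ maximizes the expectation of every convex function. Replace $a_n,\dots,a_1$ in turn by independent variables of this kind. This shows that $\mathbb EF^4\le3\theta^4|w|^4$. Hölder's inequality gives $\|F\|^3\le\|F\|_1(\mathbb EF^4)^{1/2}$. □

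**Proof of Theorem 3.2.** By (5), every $p$-parent policy satisfies

$$\frac1n\sum_k|\mathbb E_0[Y_kU_k]|\le\sqrt{S/n}+\chi\le2\theta .\tag{7}$$

By (1), its accuracy is at most $(1+A)\sqrt{S/n}+u\theta/2$. So if a mechanism has $\mathrm{Acc}\ge u\theta$, the average of $\sqrt{S/n}$ over its policies is at least $c\theta$.

Fix a policy. The minimizer in the definition of $v_k$ is $h_k=\mathbb E_0[U_k\mid Y_k]$. It has mean zero and is a function of one sign, so $\|h_k\|_1=|\mathbb E_0[Y_kU_k]|$. Lemma A.1 yields

$$\sqrt{v_k}\ge\|U_k\|_1-\|h_k\|_1\ge\frac{\|U_k\|^3}{2\sqrt3\,K\theta^2}-|\mathbb E_0[Y_kU_k]| .$$

Also, $\frac1n\sum_k\|U_k\|^2\ge KS/(2n)$. Jensen's inequality and (7) give

$$\frac1n\sum_k\sqrt{v_k}\ge c\sqrt K\,\frac{(S/n)^{3/2}}{\theta^2}-2\theta .$$

By Jensen's inequality again, the average of the right side over policies is at least $(c\sqrt K-2)\theta$. Hence the average of $\frac1n\sum_kv_k$ is at least $(cK-C)\theta^2$. Now apply (2). □

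### A.3 Proof of Theorem 4.1

Start with $J=\emptyset$ and scan $k=1,\dots,n$. Add $k$ to $J$ if $\sum_{j\in J}\Gamma_{kj}^2<12A^2$ at that moment. For the final set $J$, put $\ell_k=|\Gamma_{kJ}|^2$. Then

$$\sum_{k\in J}\ell_k=\|\Gamma_{JJ}\|_F^2\le(1+24A^2)n,\qquad \ell_k\ge12A^2\quad(k\notin J).$$

By Cauchy–Schwarz,

$$\ell_k=\mathbb E\bigl[X_k\langle\Gamma_{kJ},X_J\rangle\bigr]\le\sqrt{\|\Gamma_{JJ}\|_{op}\,\ell_k}.$$

Therefore $\ell_k\le\|\Gamma_{JJ}\|_{op}\le C\sqrt n$.

For $k\notin J$, let $Y_k=\operatorname{sign}\langle\Gamma_{kJ},Y_J\rangle$, with ties sent to $+1$. By (6) and Lemma A.1,

$$\mathbb E[X_kY_k]\ge t\theta\bigl(\sqrt{\ell_k/3}-A\bigr)\ge t\theta\sqrt{\ell_k/12}.$$

Each source has accuracy exactly $t\theta$. Hence $\mathrm{Acc}\ge t\theta g$, where

$$g=\frac1n\Bigl(|J|+\sum_{k\notin J}\sqrt{\ell_k/12}\Bigr)\ge1 .$$

Take $t=1/g$, so that $\mathrm{Acc}\ge\theta$. Since $\ell_k\le Cn^{1/4}\sqrt{\ell_k}$, we have

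$$\sum_{j\in J}K_j=\sum_k\ell_k\le Cn+Cn^{5/4}g .$$

The second part of (6) gives $\text{Total CIL}\le Cn^{5/4}\theta^2$. □

### A.4 Proof of Theorem 4.2

Let $\kappa=\|\Gamma\|_F^2/n^2$ and $r_0=\lfloor\frac14\log_2n\rfloor$. Let $C_1$ be a large constant, fixed in Step 4. If $\kappa\le C_1/\sqrt{nr_0}$, then SPL suffices by (4).

Otherwise, set $r=r_0$ if $\kappa\le r_0^{-8}/4$, and set $r=1$ if not. In both cases, for large $n$,

$$\kappa\sqrt{nr}\ge C_1,\qquad \frac1{\kappa r}\le C\sqrt{\frac n{\log n}},\qquad n\kappa\ge4 .\tag{8}$$

**Step 1: Compressing the prior.** We claim that some $Z\in\{\pm1\}^{n\times r}$, with $G=ZZ^T/r$, satisfies

$$\|Z\|_{op}^2\le2n,\qquad\langle G,\Gamma\rangle\ge n^2\kappa/2 .\tag{9}$$

Draw the columns of $Z$ independently from the prior. Then $\mathbb E\langle G,\Gamma\rangle=n^2\kappa$. For every outcome, $\langle G,\Gamma\rangle\le n\|\Gamma\|_{op}\le n^2\sqrt\kappa$.

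Call $Z$ bad if two different columns have $|\langle z,z'\rangle|>n/r$. This cannot happen when $r=1$. Otherwise, since $\mathbb E\langle z,z'\rangle^2=n^2\kappa$, it has probability at most $r^4\kappa$. Bad outcomes then contribute at most $n^2\kappa\cdot r^4\sqrt\kappa\le n^2\kappa/2$ to the expectation.

So some $Z$ that is not bad satisfies the second part of (9). Gershgorin's theorem applied to $Z^TZ$ gives the first part.

By (9), every row of $G$ has length at most $\tau:=\lceil\sqrt{2n/r}\,\rceil$. By (8) and (9), $\sum_{k\ne j}G_{kj}\Gamma_{kj}\ge n^2\kappa/4$.

Let $m=\lfloor c_1n\rfloor$ for a small absolute constant $c_1$. Averaging over disjoint sets $J,O$ of size $m$, we find a pair for which

$$\sum_{k\in O}\langle w_k,\Gamma_{kJ}\rangle\ge\frac{m^2\kappa}{4\tau},\qquad w_k:=G_{kJ}/\tau,\quad|w_k|\le1 .\tag{10}$$

The set $J$ will be the sources.

**Step 2: A smooth vote.** For $|w|\le1$ and independent uniform signs $\xi$,

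$$\mathbb E[\xi_j\sin\langle w,\xi\rangle]=\tan(w_j)\prod_i\cos w_i .$$

The product lies in $[\frac12,1]$, and $|\tan x-x|\le|x|^3$ on $[-1,1]$. Since $|\Gamma_{kj}|\le1$, it follows that

$$\bigl|\mathbb E[\sin\langle w_k,\xi\rangle\,\langle\Gamma_{kJ},\xi\rangle]\bigr|\ge\tfrac12|\langle w_k,\Gamma_{kJ}\rangle|-1 .\tag{11}$$

**Step 3: Implementation with two parents.** Call row $k$ of $Z$ the *type* of attribute $k$. There are at most $2^r\le n^{1/4}$ types, and $G_{kj}$ depends only on the types of $k$ and $j$.

For each type, sum the source reports of that type with a balanced tree of binary adders. This takes $O(m)$ two-input gates in total. The integer $r\tau\langle w_k,Y_J\rangle$ is a combination of these sums with integer coefficients in $[-r,r]$. Computing it for every type of $k$ takes $4^r(\log n)^{O(1)}$ gates.

For each type, compute $(1+\sin\langle w_k,Y_J\rangle)/2$ to $O(\log n)$ binary digits. Argument reduction and a Taylor series do this with $(\log n)^{O(1)}$ gates. Compare the result with a uniform random number of the same length. This produces a sign whose conditional mean given $Y_J$ is within $1/n$ of $\sin\langle w_k,Y_J\rangle$.

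In all, we use $O(m)+\sqrt n(\log n)^{O(1)}$ gates and random bits. This is at most $n-2m$ if $c_1$ is small. Assign each of them to a different attribute outside $J\cup O$. Its AM applies the gate to at most two parents, or outputs a fair sign. Unused attributes output $+1$. Each $k\in O$ copies the sign computed for its type.

Finally, whenever $\mathbb E[X_kY_k]<0$, negate report $k$ and let its children undo the negation. This affects no source.

**Step 4: Accuracy and leakage.** Every attribute now has nonnegative accuracy. Approximating the sine changes the expectation in (11) by at most $1$. By (6), (10) and (11),

$$n\,\mathrm{Acc}\ge t\theta\Bigl(\frac{m^2\kappa}{8\tau}-m(A+2)\Bigr).$$

We have $m\kappa/\tau\ge c\kappa\sqrt{nr}\ge cC_1$. So for large $C_1$, we get $\mathrm{Acc}\ge c_2t\theta\kappa\sqrt{nr}$ with an absolute constant $c_2>0$. Enlarge $C_1$ so that $C_1\ge1/c_2$, and take $t=1/(c_2\kappa\sqrt{nr})\le1$. Then $\mathrm{Acc}\ge\theta$. By (6) and (8),

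$$\text{Total CIL}\le Ct^2\theta^2n^2\kappa\le\frac{Cn\theta^2}{\kappa r}\le C\sqrt{n/\log n}\cdot n\theta^2 .\qquad\square$$

### A.5 Proof of Theorem 5.1

Let $\rho=u/4$. Use the prior $P_W$ with $d=1$ and $W_k=\sqrt\rho$. Then $\Gamma_{kj}=\rho$ for $k\ne j$, and $K_j=1+\rho^2(n-1)$.

We show by induction along the order that every single-parent policy satisfies

$$\sum_j|b_{kj}|\le2\theta .\tag{12}$$

Let $i$ be the parent of $k$. Write the mean of $q_k(\cdot\mid z)$ as $\mu(z)=\alpha+\gamma z$. If $k$ has no parent, take $\gamma=0$.

If $j$ comes after $k$, then $b_{kj}=0$. If $j$ comes before $k$, then

$$b_{kj}=\mathbb E_0[(\alpha+\gamma Y_i)a_j]=\gamma b_{ij}.$$

It remains to bound $b_{kk}$. The two numbers $q_k(\pm1\mid z)\,a_k(\pm1,z)$ sum to zero. Hence

$$\Bigl|\sum_yy\,q_k(y\mid z)a_k(y,z)\Bigr|\le2\theta\min_yq_k(y\mid z)=\theta(1-|\mu(z)|).$$

Since $|\mu(1)|+|\mu(-1)|\ge2|\gamma|$, we get

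$$|b_{kk}|\le\theta\sum_{z=\pm1}(1-|\mu(z)|)\le2\theta(1-|\gamma|).$$

Therefore $\sum_j|b_{kj}|\le2\theta|\gamma|+2\theta(1-|\gamma|)$, which is (12).

It follows that $\chi\le2\rho\theta=u\theta/2$. Apply Theorem 3.2 with $K=1+\rho^2(n-1)$. □

### A.6 Proof of Theorem 5.2

Let $r=\lceil2^p\log n\rceil$ and $d=\lceil C_1\sqrt{nr}\,\rceil$, where $C_1$ is a large constant. Let $c_0$ be a small constant chosen after $C_1$. If $r>c_0n$, the claimed bound is at most a constant and follows from Theorem 5.3, whose proof does not use this one. So assume that $r\le c_0n$.

Let $W$ be an $n\times d$ matrix of independent uniform signs. The prior $P_W$ has $\Gamma=WW^T/d$, including on the diagonal. Put $K=n/d$.

By (F1), with probability at least $0.9$, all nonzero eigenvalues of $\Gamma$ lie in $[K/2,2K]$. In that event $\frac K2\Gamma\preceq\Gamma^2\preceq2K\Gamma$, and so

$$K/2\le K_j\le2K\quad\text{for all }j,\qquad\|\Gamma-I\|_{op}\le2K .\tag{13}$$

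**Step 1: A finite family of policies.** For each value of its parents, a valid AM is described by two arbitrary numbers $\mu,\nu\in[-1,1]$ through

$$Q_k(y\mid x,z)=\tfrac12\bigl(1+y\mu+xy\,\theta\nu(1-|\mu|)\bigr).$$

With each parameter evaluated at the relevant parent values,

$$\frac{b_{kj}}\theta=\sum_{y\in\{\pm1\}^n}y_k\cdot\frac{y_j\nu_j(1-|\mu_j|)}2\prod_{i\ne j}\frac{1+y_i\mu_i}2 .$$

Each of the $n$ fractions has $\ell_1$ norm at most $1$ as a function of its own output. If all parameters move by at most $\eta$, each fraction moves by at most $2\eta$ in that norm. Change one fraction at a time, and sum over the outputs in reverse order. This shows that $b_{kj}/\theta$ moves by at most $2n\eta$. Hence $\chi$ moves by at most $2n^2\eta\theta$.

Take $\eta=u/(8n^2)$ and round all parameters to a grid of this spacing. Then $\chi$ changes by at most $u\theta/4$.

For a grid policy and a vector $\sigma\in\{\pm1\}^n$, let $B$ have zero diagonal and off-diagonal entries $\sigma_kb_{kj}/\theta$. By (5),

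$$\|B\|_F^2\le n,\qquad n\chi/\theta=\max_\sigma\langle\Gamma-I,B\rangle .$$

The family of these matrices does not depend on $W$. Counting orders, parent sets, grid values and signs bounds its size by

$$n!\,(n+1)^{pn}\,(2/\eta+2)^{2^{p+1}n}\,2^n\le e^{C_2nr},$$

where $C_2$ does not depend on $C_1$.

**Step 2: A uniform bound.** Write $B=B'+B''$, where $B'$ keeps the $r$ largest singular values. The nuclear norm of $B'$ is at most $\sqrt{rn}$. So under (13), and for large $C_1$,

$$\langle\Gamma-I,B'\rangle\le2K\sqrt{rn}\le2n/C_1\le un/8 .$$

The remainder has $\|B''\|_{op}\le\sqrt{n/r}$ and $\|B''\|_F^2\le n$. If $z_1,\dots,z_d$ are the columns of $W$, then

$$d\,\langle\Gamma-I,B''\rangle=\sum_i\bigl(z_i^TB''z_i-\operatorname{tr}B''\bigr).$$

Apply (F2) to the block-diagonal matrix with $d$ copies of $B''$. This gives

$$\Pr\bigl[\langle\Gamma-I,B''\rangle>un/8\bigr]\le2\exp\bigl(-c\min\{dn,\ d\sqrt{nr}\}\bigr)\le2e^{-cC_1nr},$$

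where $c$ does not depend on $C_1$.

For large $C_1$, a union bound yields one $W$ for which (13) holds and every grid policy has $\chi\le u\theta/4$. Every $p$-parent policy then has $\chi\le u\theta/2$. Theorem 3.2 gives $\Lambda_p\ge cK-C$. This is at least $c\sqrt{n/r}$ when $c_0$ is small enough. □

### A.7 Proof of Theorem 5.3

We first show that four linear forms of a nondegenerate planar random vector cannot all be nearly two-valued. For a variable $f$ on a finite probability space, let $\Delta(f)$ be its $L^2$ distance from the set of variables that take at most two values.

**Lemma A.2.** *If the covariance matrix of $(f,g)$ is at least $\lambda I$, with $\lambda>0$, then*

$$\max\Bigl\{\Delta(f),\ \Delta(g),\ \Delta\bigl(\tfrac{f+g}2\bigr),\ \Delta\bigl(\tfrac{f-g}2\bigr)\Bigr\}\ge c\sqrt\lambda .$$

*Proof.* Let $\eta$ be the maximum. We may assume that $\eta\le\sqrt\lambda/4$. Replace $f$ and $g$ by two-valued variables within distance $\eta$, and call the resulting vector $F$. It takes at most four values.

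In every unit direction, $F$ has standard deviation at least $\sqrt\lambda-\sqrt2\eta\ge\sqrt\lambda/2$. So its mean squared distance from any line is at least $\lambda/4$. Moreover, each of the four linear forms of $F$ is within $2\eta$ of a two-valued variable.

Let $\pi$ be the law of $F$. We choose three of its values.

- Let $t_1$ be a most likely value.
- Some value $t$ satisfies $\pi(t)|t-t_1|^2\ge\lambda/12$. Let $t_2$ be a most likely such value.
- Let $t_3$ be a value whose squared distance from the line $t_1t_2$, multiplied by $\pi(t_3)$, is at least $\lambda/12$.

The value $t_3$ was also a candidate for $t_2$, so $\pi(t_3)\le\pi(t_2)\le\pi(t_1)$. Hence each pair $t,t'$ of these three points satisfies

$$\min\{\pi(t),\pi(t')\}\,|t-t'|^2\ge\lambda/12 .\tag{14}$$

For each of the four forms $\ell$, round $\ell(F)$ to the nearer of the two values of its approximant, with a fixed rule for ties. The mean squared error is at most $4\eta^2$. Two of the three points are rounded to the same value, and this pair satisfies

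$$\min\{\pi(t),\pi(t')\}\,\ell(t-t')^2\le8\eta^2 .$$

There are four forms and three pairs, so two forms $\ell,\ell'$ select the same pair. Any two of the forms are linearly independent. Therefore $|t-t'|^2\le C\bigl(\ell(t-t')^2+\ell'(t-t')^2\bigr)$. Together with (14), this gives $\lambda\le C\eta^2$. □

**Proof of Theorem 5.3.**

**Step 1: The prior.** For a large absolute constant $C_1$, let

$$d=\lceil C_1\log n\rceil,\qquad\beta=(d/n)^{1/4},\qquad N=\lfloor\beta n\rfloor,\qquad\gamma=1/30 .$$

Draw independent uniform vectors in $\{\pm1\}^d$: a pair $z_i,z_i'$ for each $i\in[N]$, and $n-4N$ further vectors $z_j''$. The four hubs of group $i$ have the rows

$$z_i,\qquad z_i',\qquad(z_i+z_i')/2,\qquad(z_i-z_i')/2$$

in $W$. The other attributes have rows $\beta z_j''$, and each forms a group by itself. Put $w_k=W_k/\sqrt d$.

With positive probability, the following three properties hold together.

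- **(a)** Any two of the drawn vectors have inner product at most $\gamma d$ in absolute value.
- **(b)** $\sum_{\text{hubs}}w_kw_k^T\preceq(6N/d)I$ and $\sum_{\text{others}}w_kw_k^T\preceq(2\beta^2n/d)I$.
- **(c)** Every nonconstant multilinear monomial of degree at most four in the coordinates of $(z_i,z_i')$ has average over $i$ at most $d^{-2}$ in absolute value.

Properties (a) and (c) follow from Hoeffding's inequality and a union bound. Property (b) follows from (F1), because group $i$ contributes $\frac3{2d}(z_iz_i^T+z_i'z_i'^T)$.

Fix such a $W$ and use the prior $P_W$. By (a), hubs have $\frac13\le|w_k|^2\le1$. The other attributes have $|w_k|=\beta$.

**Step 2: Accuracy forces disclosure.** Fix any policy, and define

$$T=\sum_ja_jw_j,\qquad M=\mathbb E_0[TT^T]=\sum_js_jw_jw_j^T,\qquad V=\operatorname{tr}M\ge\beta^2S .$$

Then

$$U_k=\langle w_k,T\rangle+(1-|w_k|^2)\,a_k .\tag{15}$$

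We use (1) and (15). We then apply Cauchy–Schwarz and (b) separately to the hubs and to the other attributes. This gives

$$\mathrm{Acc}\le(1+A)\sqrt{S/n}+\frac1n\sum_k\sqrt{w_k^TMw_k}\le\sqrt V\Bigl(\frac{1+A}{\beta\sqrt n}+\frac{7\beta}{\sqrt d}\Bigr)\le\frac{C\sqrt V}{(nd)^{1/4}} .\tag{16}$$

**Step 3: The disclosure is spread over many directions.** Suppose that $V\ge4\theta^2/\gamma^2$. For attributes in different groups, (a) gives $|\langle w_j,w_k\rangle|\le3\gamma|w_j||w_k|$. Each group has at most four members, so

$$\|M\|_F^2=\sum_{j,k}s_js_k\langle w_j,w_k\rangle^2\le9\gamma^2V^2+4\theta^2V\le10\gamma^2V^2 .$$

Under the reference law, the pair $\bigl(\langle z_i,T\rangle,\langle z_i',T\rangle\bigr)/\sqrt d$ has covariance matrix $(VI+E_i)/d$, where

$$E_i=\begin{pmatrix}z_i^TMz_i-V&z_i^TMz_i'\\ z_i^TMz_i'&z_i'^TMz_i'-V\end{pmatrix}.$$

The quantity $\|E_i\|_F^2$ is a polynomial of degree at most four in $(z_i,z_i')$. Its mean under uniform signs is at most $6\|M\|_F^2$. The absolute values of its coefficients sum to at most $4\bigl(\sum_{a,b}|M_{ab}|\bigr)^2\le4d^2\|M\|_F^2$. Property (c) therefore gives

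$$\frac1N\sum_i\|E_i\|_F^2\le10\|M\|_F^2\le100\gamma^2V^2\le V^2/8 .$$

So at least half of the hub groups have $\|E_i\|_F\le V/2$. For these groups, the covariance matrix is at least $\frac V{2d}I$.

**Step 4: The disclosure is CIL.** By Lemma A.2, each such group contains a hub $k$ with $\Delta(\langle w_k,T\rangle)\ge c\sqrt{V/d}$. Every function of $Y_k$ takes at most two values. Hence (15) gives $\sqrt{v_k}\ge c\sqrt{V/d}-\theta$. Summing (2) over these hubs yields

$$\text{Total CIL}\ge c\,NV/d-Cn\theta^2 .\tag{17}$$

After increasing $C$, (17) also holds when $V<4\theta^2/\gamma^2$, because its right side is then negative. So it holds for every policy.

Now consider a mechanism with $\mathrm{Acc}\ge u\theta$. By (16) and Jensen's inequality, the average of $V$ over its policies is at least $c\theta^2\sqrt{nd}$. Averaging (17), we obtain

$$\text{Total CIL}\ge\bigl(c\beta\sqrt{n/d}-C\bigr)n\theta^2=\bigl(c\,(n/d)^{1/4}-C\bigr)n\theta^2 .$$

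Since $d=O(\log n)$, this proves the theorem. □
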